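# An Exact Algorithm with $\tilde O(n^{\omega+1})$ Arithmetic Operations for the Generalized CDT Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function of $n$ variables under two quadratic constraints (2QCQP), assuming that multipliers making the Lagrangian strictly convex are known. Such multipliers are easy to find if the objective or one constraint is strictly convex, so every Celis–Dennis–Tapia (CDT) problem is covered. For a strictly convex first constraint, Sakaue, Nakatsukasa, Takeda and Iwata gave an $O(n^6)$ eigenvalue algorithm, which is exact for generic data and perturbs the remaining instances.

We give a deterministic algorithm that is exact on every instance satisfying our assumption. It uses $\tilde O(n^{\omega+1})$ arithmetic operations and comparisons, where $\omega$ is an exponent of matrix multiplication. This is $\tilde O(n^4)$ with classical multiplication and $O(n^{3.38})$ with fast multiplication. No constraint qualification, perturbation or eigenvalue computation is needed. The algorithm decides feasibility and expresses the optimal value as a polynomial in the smallest real root of a univariate polynomial of degree $O(n^2)$. From that root, a global minimizer is obtained by $O(n^3)$ further operations and the solution of at most three equations of degree at most four.

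**Key words.** quadratically constrained quadratic programming, Celis–Dennis–Tapia problem, exact algorithm, arithmetic complexity

**AMS subject classifications.** 90C20, 90C26, 68W30

## 1. Introduction

This paper concerns the exact solution of the problem 2QCQP,

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=x^\top Q_0x+2q_0^\top x+\gamma_0 \tag{1.1}$$

$$\text{subject to}\quad g_i(x)=x^\top Q_ix+2q_i^\top x+\gamma_i\le0\quad(i=1,2), \tag{1.2}$$

with symmetric matrices $Q_i$. Either inequality may be replaced by an equation. Our only assumption (Section 2.1) is that multipliers are known for which the Lagrangian is strictly convex. They can be written down whenever one of $Q_0,Q_1,Q_2$ is positive definite.

The case $Q_1\succ O$, $Q_2\succeq O$ is the problem of Celis, Dennis and Tapia [9]. With $Q_2$ arbitrary it is called the generalized CDT problem. The case $Q_0\succ O$ includes finding a nearest point on the intersection of two arbitrary quadrics. Unlike the trust region subproblem, the CDT problem may have a duality gap. Ai and Zhang [1] determined when this happens, and Burer and Anstreicher [6, 7] developed stronger convex relaxations.

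Building on work of Barvinok [3], Bienstock [5] showed that an $\epsilon$-feasible, $\epsilon$-optimal point of the CDT problem can be found in polynomial time. Consolini and Locatelli [10] obtained a polynomial bound of large degree in the real-number model. Real algebraic geometry supplies exact methods for much wider classes of problems, at a high cost. Grigoriev and Pasechnik [13] solve a fixed number of quadratic equations in $n^{O(1)}$ operations, with an unspecified exponent. The randomized minimization algorithm of Jeronimo and Perrucci [15] allows degenerate data, and its bound for 2QCQP is $\tilde O(n^9)$ operations. Safey El Din and Schost [23] give bit complexity bounds for generic data.

The closest earlier work, and the fastest published exact method that we know, is that of Sakaue, Nakatsukasa, Takeda and Iwata [24]. For $Q_1\succ O$ they obtain all Lagrange multipliers from an eigenvalue problem of size $O(n^2)$, at cost $O(n^6)$. They assume the linear independence constraint qualification (LICQ) and discuss its removal in an appendix. When their matrix pencils are singular, they perturb the data and so solve a different instance. They ask for a faster algorithm and for one that needs no perturbation.

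We answer both questions. Under the assumption above, $\tilde O(n^{\omega+1})$ arithmetic operations and comparisons produce univariate polynomials $P$ and $W_0$ of degree $O(n^2)$ with the following properties (Theorem 5.1). The problem is feasible if and only if $P$ has a real root. The optimal value is $W_0(\theta)$, where $\theta$ is the smallest real root, and a minimizer is recovered from $\theta$ by linear algebra and at most three equations of degree at most four. Feasibility and comparison of the optimal value with a given number are decided without extracting any root. The bound involves no tolerance and no condition number. It counts arithmetic operations, not bit operations.

Like [24], we work in the plane of multipliers. For generic data the multipliers solve two polynomial equations of degree $O(n)$, and elimination is a natural tool; compare the discriminant formulas for distances between quadrics in [26]. Degenerate data raise two difficulties. The multipliers may fill a curve, and the Hessian of the Lagrangian may be singular at quadratically many candidates, too many to factorize one by one. The new ingredients of this paper remove these difficulties. We exhibit a set of $O(n^2)$ points that contains an optimal multiplier whenever there is one. We then show that each candidate can be tested using only Taylor coefficients of two bivariate polynomials and a determinant. The computer algebra used to carry this out is known, and is credited where it appears.

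Section 2 constructs the candidate set and Section 3 gives the test. Section 4 explains how to run the test without computing roots. Section 5 assembles the algorithm and bounds its cost, and Section 6 illustrates it on two degenerate instances.

**Notation.** The data lie in a field $K\subseteq\mathbb R$. An *operation* is an arithmetic operation or a comparison in $K$. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations; $\omega=2.372$ is admissible [2]. The symbol $\tilde O$ hides logarithmic factors. Subscripts $a$ and $s$ denote partial derivatives, and $\operatorname{num}$ denotes a numerator in lowest terms.

We use the standard fast algorithms of [12]. For univariate polynomials, products, simultaneous remainders, gcds, resultants, squarefree decompositions, Taylor shifts and interpolation have nearly linear cost. For bivariate polynomials of degree $O(n)$, products, exact quotients, gcds and resultants cost $\tilde O(n^3)$ deterministically: one evaluates one variable at $O(n^2)$ integers, discards the unlucky values and interpolates.

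## 2. Finding an optimal multiplier

### 2.1. Assumption and normal form

**Assumption 2.1.** *We are given $\hat\lambda_1,\hat\lambda_2\in K$ such that $\hat Q:=Q_0+\hat\lambda_1Q_1+\hat\lambda_2Q_2\succ O$, where $\hat\lambda_i\ge0$ if the $i$th constraint is an inequality.*

Let $\rho(M)$ be the sum of the absolute values of the entries of $M$, which bounds its eigenvalues. If $Q_1\succ O$, we may take $\hat\lambda=(1+\rho(Q_1^{-1}Q_0),0)$. The case $Q_2\succ O$ is symmetric, and for $Q_0\succ O$ we take $\hat\lambda=0$.

Adding $1/(1+\rho(\hat Q^{-1}(Q_1+Q_2)))$ to both multipliers preserves definiteness. Hence we may suppose that $\hat\lambda_i>0$ for each inequality. Replace each inequality by the equation $g_i(x)+z_i^2=0$ with a new variable $z_i$. Then add $\hat\lambda_i$ times the $i$th equation to the objective, for $i=1,2$. The new objective is strictly convex and agrees with $f$ at feasible points. Move its unconstrained minimizer to the origin and subtract its minimum. Reusing the original letters, we arrive in $O(n^3)$ operations at

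$$\text{minimize}\quad g_0(x)=x^\top Q_0x\qquad\text{subject to}\quad g_1(x)=g_2(x)=0, \tag{2.1}$$

where $Q_0\succ O$ and $n$ has grown by at most two.

If $\gamma_1=\gamma_2=0$, the origin is optimal. We exclude this case until Section 5. When (2.1) is feasible, its optimal value $t^*$ is then attained and positive.

### 2.2. The Fritz John conditions

For $p=(a,s)$, put

$$L_p(x):=ag_0(x)+g_1(x)+sg_2(x)=x^\top H(p)x+2q(s)^\top x+\gamma(s),$$

so that $H(p)=aQ_0+Q_1+sQ_2$, $q(s)=q_1+sq_2$ and $\gamma(s)=\gamma_1+s\gamma_2$. For real $p$, let

$$X(p):=\{x\in\mathbb R^n: H(p)x=-q(s)\}$$

be the set of stationary points of $L_p$. We call $p\in\mathbb R^2$ an *optimal multiplier* if $X(p)$ contains a global minimizer of (2.1).

At a minimizer, the gradients of $g_0,g_1,g_2$ are linearly dependent and $\nabla g_0\ne0$. Therefore a feasible problem has an optimal multiplier, possibly after $g_1$ and $g_2$ are exchanged. The algorithm will try both orders. Allowing $a=0$ takes care of minimizers at which the LICQ fails.

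We shall use the following classical facts about secular functions (cf. [19]) on two different spaces.

**Lemma 2.1.** *Let $Y\subseteq\mathbb R^n$ be a nonempty affine subspace, let $c$ minimize $g_0$ on $Y$, and let $g$ be a quadratic function. Denote by $Y(\delta)$ the set of stationary points of $(\delta g_0+g)|_Y$, and by $S(\delta)$ the determinant of its Hessian, with $S=1$ if $Y$ is a point. There is a rational function $\psi$ with only simple poles and with*

$$\psi(\delta)=g_0(c)\,\delta+g(c)+O(1/\delta)\qquad(\delta\to\infty) \tag{2.2}$$

*such that the following hold for every real $\delta$.*

*(a) The nullity of the Hessian is the multiplicity of $\delta$ as a root of $S$. The set $Y(\delta)$ is nonempty if and only if $\delta$ is not a pole of $\psi$.*

*(b) If $Y(\delta)\neq\emptyset$, then $\delta g_0+g=\psi(\delta)$ on $Y(\delta)$. The set of values of $g_0$ on $Y(\delta)$ is $\{\psi'(\delta)\}$ if $S(\delta)\ne0$, and $[\psi'(\delta),\infty)$ if $S(\delta)=0$.*

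*Proof.* Choose affine coordinates on $Y$ in which $g_0=g_0(c)+\sum z_i^2$ and $g=g(c)+\sum(\kappa_iz_i^2+2\beta_iz_i)$. Then $S$ is a nonzero multiple of $\prod(\delta+\kappa_i)$, and $Y(\delta)$ is given by $(\delta+\kappa_i)z_i=-\beta_i$. Put

$$\psi(\delta)=g_0(c)\,\delta+g(c)-\sum_{\beta_i\ne0}\frac{\beta_i^2}{\delta+\kappa_i}.$$

No poles cancel, so the equations are solvable exactly when $\delta$ is not a pole. In that case $z_i=-\beta_i/(\delta+\kappa_i)$ whenever $\delta+\kappa_i\ne0$, and the other coordinates are free. Substitution gives (b). ∎

### 2.3. Formulation as bivariate polynomial equations

Define

$$h:=\det H,\qquad d:=\det\begin{bmatrix}H&q\\ q^\top&\gamma\end{bmatrix},\qquad \varphi:=\frac dh=\gamma-q^\top H^{-1}q .$$

For real $s$, Lemma 2.1 applies with $Y=\mathbb R^n$, $g=g_1+sg_2$ and $\psi=\varphi(\cdot,s)$, and then $S$ is proportional to $h(\cdot,s)$.

The polynomial $h$ has total degree $n$ and contains the term $(\det Q_0)a^n$. Thus every nonconstant factor of $h$ involves $a$ and has a constant leading coefficient in $a$. Let $\bar h$ be the squarefree part of $h$. The reduced denominator of $\varphi$ is squarefree, since a repeated factor would give $\varphi(\cdot,s)$ a multiple pole for all but finitely many real $s$. Hence

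$$\bar d:=\varphi\,\bar h$$

is a polynomial, of degree at most $n+1$.

Write $\Phi:=\varphi/a=u/v$ with coprime $u,v\in K[a,s]$, and put

$$U:=vu_a-uv_a=v^2\Phi_a,\qquad V:=vu_s-uv_s=v^2\Phi_s .$$

By (2.2), for every real $s$ we have

$$\Phi(a,s)=\gamma(s)/a+O(a^{-2})\qquad(a\to\infty). \tag{2.3}$$

In particular $U\ne0$. Let $\Gamma$ be the product of the distinct irreducible factors of $G:=ahU$ in $K[a,s]$ that involve $a$. It is computed as $\Gamma=G/\gcd(G,G_a)$. Put $J:=\Gamma_aV-\Gamma_sU$, and let $(A_k,B_k)$, $k=1,\dots,4$, be the pairs

$$(v,\ u),\qquad(\Gamma,\ \Gamma_a),\qquad\bigl(\Gamma/\gcd(\Gamma,J),\ J\bigr),\qquad(\Gamma,\ s). \tag{2.4}$$

The candidate set is

$$Z:=\bigcup_{k=1}^4\{p\in\mathbb C^2: A_k(p)=B_k(p)=0\}.$$

Each pair is coprime and has degree $O(n)$, so $|Z|=O(n^2)$ by Bézout's theorem. Every irreducible factor of $A_k$ involves $a$, so $A_k(\cdot,s)$ is a nonzero polynomial for every $s\in\mathbb C$.

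**Theorem 2.2.** *If (2.1) has an optimal multiplier, then $Z$ contains one.*

*Proof.* Suppose that optimal multipliers exist but none lies in $Z$. We show that the set $\Sigma$ of their second coordinates is open and closed in $\mathbb R$. Let $p^*=(a^*,s^*)$ be optimal, with a minimizer $x^*\in X(p^*)$.

*Step 1: $v(p^*)\ne0$ and $\Gamma(p^*)=0$.* By Lemma 2.1, $\varphi(\cdot,s^*)$ has no pole at $a^*$ and takes the value $L_{p^*}(x^*)=a^*t^*$ there. Hence $\Phi(\cdot,s^*)$ has no pole at $a^*$, even if $a^*=0$. So $v(p^*)=0$ would imply $u(p^*)=0$ and $p^*\in Z$. Therefore $v(p^*)\neq0$, and $\Phi$ is analytic near $p^*$. For real $p=(a,s)$ near $p^*$, Lemma 2.1 gives $X(p)\ne\emptyset$ and

$$L_p=a\Phi(p)\ \text{ on }X(p),\qquad \min_{X(p)}g_0=\Phi(p)+\frac{aU(p)}{v(p)^2}. \tag{2.5}$$

If $a^*\ne0$, then $\Phi(p^*)=t^*>0$, so $\Phi(\cdot,s^*)$ is nonconstant by (2.3). Thus $U(\cdot,s^*)\not\equiv0$, and we conclude:

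$$\text{if }a^*\ne0,\text{ every irreducible factor of }U\text{ that vanishes at }p^*\text{ divides }\Gamma. \tag{2.6}$$

If $a^*h(p^*)=0$, then $\Gamma(p^*)=0$ by definition. Otherwise $X(p^*)=\{x^*\}$, so (2.5) gives $U(p^*)=0$, and (2.6) gives $\Gamma(p^*)=0$.

*Step 2: an arc of multipliers.* Since $p^*\notin Z$, we have $\Gamma_a(p^*)\ne0$. Exactly one irreducible factor $\pi$ of $\Gamma$ vanishes at $p^*$, and $\pi_a(p^*)\ne0$. Near $p^*$ its real zeros form an analytic arc $p(s)=(\alpha(s),s)$. Put $t(s)=\Phi(p(s))$. As $\alpha'=-\Gamma_s/\Gamma_a$, we have

$$t'=\frac{J}{v^2\,\Gamma_a}\quad\text{along the arc}. \tag{2.7}$$

Write $h=\pi^rh_1$ with $r\ge0$ and $h_1(p^*)\ne0$. By Lemma 2.1(a), $H=H(p(s))$ has nullity $r$ for all $s$ near $s^*$, so its pseudoinverse $H^+$ is analytic in $s$. Any $x\in X(p(s_0))$, with $s_0$ near $s^*$, therefore extends to the analytic curve

$$x(s)=-H^+q(s)+(I-H^+H)x\in X(p(s)).$$

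Differentiating the identity $L_{p(s)}(x(s))=\alpha(s)t(s)$ and using stationarity, we obtain

$$\alpha't+\alpha t'=\alpha'g_0(x)+g_2(x)\qquad\text{for all }x\in X(p(s)). \tag{2.8}$$

*Step 3: $t$ is constant.* If $a^*\ne0$, then $t(s^*)=t^*$, and (2.8) at $x^*$ gives $t'(s^*)=0$.

If $a^*=0$, then $\pi$ is a constant multiple of $a$, so $\alpha\equiv0$. On $X(p(s))$ we then have $g_2=0$ by (2.8) and $g_1=0$ by (2.5). Thus all of $X(p(s))$ is feasible, and $t(s)=\min_{X(p(s))}g_0\ge t^*$, with equality at $s^*$. Again $t(s^*)=t^*$ and $t'(s^*)=0$.

In both cases $J(p^*)=0$. Since $p^*$ does not solve the third pair of equations in (2.4), $\pi$ divides $J$. By (2.7), $t\equiv t^*$ near $s^*$.

*Step 4: $\Sigma$ is open.* If $a^*=0$, Step 3 already shows that $p(s)$ is optimal for $s$ near $s^*$. Let $a^*\ne0$. By (2.8) and (2.5), every $x\in X(p(s))$ with $g_0(x)=t^*$ is feasible, so it suffices to find such a point.

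If $U(p^*)=0$, then $\pi$ divides $U$ by (2.6), and the minimum in (2.5) equals $t^*$ along the arc. If $U(p^*)\ne0$, this minimum at $s^*$ differs from $t^*=g_0(x^*)$ and so is smaller. Then $r\ge1$, and the minimum stays below $t^*$ for $s$ near $s^*$. By Lemma 2.1(b), $g_0$ takes the value $t^*$ on $X(p(s))$.

*Step 5: $\Sigma$ is closed.* Let $(a_j,s_j)$ be optimal multipliers with minimizers $x_j$, and let $s_j\to s$. The points $x_j$ lie on the compact ellipsoid $g_0=t^*$. Stationarity gives

$$a_jt^*=-x_j^\top\bigl((Q_1+s_jQ_2)x_j+q(s_j)\bigr),$$

so the $a_j$ are bounded. Passing to a convergent subsequence shows that $s\in\Sigma$.

It follows that $\Sigma=\mathbb R$, so some $(a,0)$ is optimal. By Step 1 it solves the fourth pair of equations in (2.4), a contradiction. ∎

## 3. Solving the problem at a fixed multiplier

### 3.1. Reduction to Taylor coefficients

Fix $p=(a,s)\in\mathbb C^2$. Let $m=m(p)\ge0$ be the multiplicity of $a$ as a root of $\bar h(\cdot,s)$, and expand

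$$\bar h(a+\tau\delta,s+\tau)=\sum_k\tau^k\bar h^{[k]}(\delta),\qquad \bar d(a+\tau\delta,s+\tau)=\sum_k\tau^k\bar d^{[k]}(\delta).$$

The $k$th coefficients have degree at most $k$ in $\delta$, and $\bar h^{[m]}$ has degree exactly $m$.

When $p$ is real and $X(p)\ne\emptyset$, we write $\ell$ for the constant value of $L_p$ on $X(p)$. We also let $c,S,\psi$ and $Y(\delta)$ be the objects of Lemma 2.1 for $Y=X(p)$ and $g=g_2$. Note that

$$x\in X(p)\text{ is feasible}\iff g_2(x)=0\ \text{ and }\ ag_0(x)=\ell. \tag{3.1}$$

The next lemma finds $\ell$, $\psi$ and the roots of $S$ without computing $X(p)$.

**Lemma 3.1.** *Let $p$ be real. Then $\bar h^{[k]}=0$ for all $k<m$. Moreover, $X(p)\ne\emptyset$ if and only if $\bar d^{[k]}=0$ for all $k<m$. In that case $\bar h^{[m]}$ and $S$ have the same roots, and*

$$\bar d^{[m]}=\ell\,\bar h^{[m]},\qquad \psi=\frac{\bar d^{[m+1]}-\ell\,\bar h^{[m+1]}}{\bar h^{[m]}}. \tag{3.2}$$

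*Proof.* Let $[E_0\ E_1]$ be an orthogonal matrix whose first $r$ columns, forming $E_0$, span $\ker H(p)$. Put $H_1=E_1^\top H(p)E_1$ and $M(\delta)=E_0^\top(\delta Q_0+Q_2)E_0$. Expanding the determinant in this basis gives

$$h(a+\tau\delta,s+\tau)=\tau^r\det H_1\,\det M(\delta)+O(\tau^{r+1}).$$

Here $\det H_1\ne0$, and $\det M$ has degree $r$ because $Q_0\succ O$. So the lowest homogeneous part of $h$ at $p$ does not vanish in the direction $(1,0)$. Lowest parts are multiplicative, and $\bar h\mid h\mid\bar h^n$. Hence the lowest part of $\bar h$ has the same linear factors, and its degree is $m$. This proves the assertions on $\bar h^{[k]}$, since $S$ is proportional to $\det M$.

If $\bar d^{[k]}=0$ for $k<m$, then $\bar d(\cdot,s)$ vanishes to order at least $m$ at $a$. So $a$ is not a pole of $\varphi(\cdot,s)$, and $X(p)\neq\emptyset$.

Conversely, let $x_0\in X(p)$ and write $x=x_0+E_0z+E_1w$. Fix a real $\delta$ with $S(\delta)\ne0$ and put $e=\delta g_0+g_2$. Then

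$$L_{(a+\tau\delta,\,s+\tau)}=\ell+w^\top H_1w+\tau e .$$

For $\tau\ne0$ its stationary points solve the linear system

$$2H_1w+\tau\nabla_we=0,\qquad\nabla_ze=0.$$

At $\tau=0$ this system is block triangular with nonsingular diagonal blocks $2H_1$ and $2M(\delta)$, and its solution is the unique point of $Y(\delta)$. The solution is therefore analytic in $\tau$, with $w=O(\tau)$. It follows that

$$\varphi(a+\tau\delta,s+\tau)=\ell+\tau\psi(\delta)+O(\tau^2).$$

Multiply by $\bar h(a+\tau\delta,s+\tau)$ and compare powers of $\tau$. This gives $\bar d^{[k]}=0$ for $k<m$ and (3.2), first for all but finitely many real $\delta$ and hence identically. ∎

### 3.2. Pseudocode for a fixed multiplier

In the following algorithm, to *choose* a root means to branch over all distinct complex roots. A branch that produces an output is a *leaf*. A leaf is *real* if all roots chosen on the way to it are real. The algorithm makes no sign test: a condition $\sigma\ge0$ is imposed on the real leaves by choosing a square root of $\sigma$.

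**Algorithm 3.1.** Candidate values at $p=(a,s)\in\mathbb C^2$.

1. Compute $m$, and $\bar h^{[k]},\bar d^{[k]}$ for $k\le m+1$. Stop unless all those with $k<m$ vanish.
2. Let $\ell$ be the ratio of the coefficients of $\delta^m$ in $\bar d^{[m]}$ and $\bar h^{[m]}$. Define $\psi$ by (3.2), and write $\psi=t_c\delta+b_c+O(1/\delta)$.
3. If $b_c=0$ and $\ell=at_c$, output $t=t_c$ and stop.
4. If $a=0$ and $\ell=0$, let $\chi$ be the rational function $\psi(\delta)/\delta$. Choose a root $\delta_1$ of $\bar h^{[m]}\operatorname{num}(\psi-\delta\psi')$ that is not a pole of $\chi$, and put $t=\chi(\delta_1)$. Choose a square root of $t-\psi'(\delta_1)$. Output $t$.
5. If $a\ne0$ and $t:=\ell/a\ne t_c$, put $b(\delta)=\psi(\delta)-\delta t$. Choose roots $\delta_1,\delta_2$ of $\bar h^{[m]}\operatorname{num}(\psi'-t)$ that are not poles of $\psi$, requiring $\delta_2=\delta_1$ unless $h(p)=h_a(p)=0$. Choose square roots of $t-\psi'(\delta_1)$, $t-\psi'(\delta_2)$ and $-b(\delta_1)b(\delta_2)$. Output $t$.

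In Step 4 the function $\psi-\delta\psi'$ tends to $b_c\ne0$ at infinity, and in Step 5 the function $\psi'-t$ tends to $t_c-t\ne0$. So the polynomials used for branching are nonzero. They have degree $O(m+1)$, and there are $O((m+1)^2)$ leaves.

**Lemma 3.2.** *Let $p$ be real.*

*(a) The output $t$ of each real leaf equals $g_0(x)$ for a feasible point $x$. Given $p$, $t$ and the chosen roots, such a point can be found with $O(n^3)$ real operations and by solving at most three equations of degree at most four.*

*(b) If $p$ is an optimal multiplier, some real leaf outputs $t^*$.*

*Proof.* By Lemma 3.1, Step 1 is passed exactly when $X(p)\ne\emptyset$, and then $\ell$ and $\psi$ have their earlier meaning. By (2.2), $t_c=g_0(c)$ and $b_c=g_2(c)$. Hence Step 3 tests whether $c$ is feasible. By Lemma 2.1(a), the condition $h(p)=h_a(p)=0$ means $\dim X(p)\ge2$.

(a) For a leaf from Step 3, take $x=c$.

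For a real leaf from Step 4 we have $t\ge\psi'(\delta_1)$. If $S(\delta_1)\ne0$, then $\psi(\delta_1)=\delta_1\psi'(\delta_1)$, which gives $t=\psi'(\delta_1)$; for $\delta_1=0$ we use $\chi(0)=\psi'(0)$. In either case Lemma 2.1(b) provides $x\in Y(\delta_1)$ with $g_0(x)=t$. Then $g_2(x)=\psi(\delta_1)-\delta_1t=0$, and $x$ is feasible by (3.1).

For a real leaf from Step 5, Lemma 2.1(b) provides $x_i\in Y(\delta_i)$ with $g_0(x_i)=t$ and $g_2(x_i)=b(\delta_i)$, for $i=1,2$. If one of the $b(\delta_i)$ is zero, the corresponding point is feasible. Otherwise they have opposite signs, so $\delta_1\ne\delta_2$ and $\dim X(p)\ge2$. We now use a plane section, as in [24, Appendix C]. A plane in $X(p)$ through $c,x_1,x_2$ meets $\{g_0=t\}$ in an ellipse. The function $g_2$ changes sign on this ellipse, so it vanishes at one of its points, which is feasible by (3.1).

The spaces $X(p)$ and $Y(\delta_i)$, and the minimizers of $g_0$ on them, are found by linear algebra. Each point of $Y(\delta_i)$ with $g_0=t$ needs at most one quadratic equation, on a line through the minimizer. Parametrizing the ellipse by the lines through $x_1$ turns $g_2=0$ into a nontrivial equation of degree at most four.

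(b) Let $x^*\in X(p)$ be a minimizer. If $c$ is feasible, then $t_c=t^*$ and Step 3 outputs it. Otherwise $x^*\ne c$ and $t^*>t_c$.

Suppose that $a=0$. Then $\ell=0$, and by (3.1) the point $x^*$ minimizes $g_0$ on $X(p)\cap\{g_2=0\}$. The gradients of $g_0$ and $g_2$ restricted to $X(p)$ are dependent at $x^*$, and the first is nonzero. Thus $x^*\in Y(\delta_1)$ for some real $\delta_1$. By Lemma 2.1(b), $\psi(\delta_1)=\delta_1t^*$ and $\psi'(\delta_1)\le t^*$, with equality unless $S(\delta_1)=0$. So $\delta_1$ is among the roots in Step 4. If $\delta_1\ne0$, we obtain a real leaf with $t=t^*$. If $\delta_1=0$, we obtain a real leaf with $t=\psi'(0)\le t^*$, and (a) forces equality.

Suppose that $a\ne0$. Then Step 5 is run with $t=t^*$. The restricted gradient of $g_0$ does not vanish on the ellipsoid $\mathcal E=\{x\in X(p):g_0(x)=t\}$. Hence every extremum of $g_2$ on $\mathcal E$ lies in $Y(\delta)$ for some real $\delta$. By Lemma 2.1(b), this $\delta$ is among the roots in Step 5, it satisfies $t\ge\psi'(\delta)$, and the value of $g_2$ at the point is $b(\delta)$.

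If $\dim X(p)\ge2$, take $\delta_1$ and $\delta_2$ from a minimizer and a maximizer of $g_2$ on $\mathcal E$. Since $x^*\in\mathcal E$, we have $b(\delta_1)\le0\le b(\delta_2)$, and the leaf is real. If $\dim X(p)=1$, then $x^*$ itself lies in some $Y(\delta)$, with $b(\delta)=0$, and we take $\delta_1=\delta_2=\delta$. ∎

## 4. Computing without roots

We now replace the choice of roots by arithmetic on polynomials. A *procedure* is a deterministic program that uses field operations and zero tests, and that divides only by quantities tested to be nonzero. A *branching procedure* may also choose a root of a monic squarefree polynomial that it has computed. Its *total cost* is the number of steps in the whole tree of branches, where a branching counts as the degree of its polynomial. Algorithm 3.1 has this form, since multiple roots and poles can be removed by gcds.

A *triangular set* is a system $T_1(y_1),T_2(y_1,y_2),\dots,T_k(y_1,\dots,y_k)$ in which $T_j$ is monic in $y_j$ and is squarefree at each common zero of its predecessors. Polynomials are kept reduced modulo the set. For bounded $k$, multiplication modulo a triangular set with $N$ zeros costs $\tilde O(N)$ [17].

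The first lemma is a form of the directed evaluation of van der Hoeven and Lecerf [14], which refines the dynamic evaluation of [11]. We include a proof because we need the cost summed over the branches.

**Lemma 4.1.** *Let $F\in K[y]$ be monic and squarefree, and let $e_1,\dots,e_w$ be residues modulo $F$. Consider a branching procedure with constants in $K$ that first chooses a root $\alpha$ of $F$ and reads $e_1(\alpha),\dots,e_w(\alpha)$. Suppose that its total cost is $C$ and that a bounded number of roots is chosen on each branch.*

*Then $\tilde O(C)$ field operations and zero tests suffice to compute triangular sets whose zeros are the sequences of roots leading to the leaves, each occurring once, together with polynomials that give the outputs at these zeros. Here $K$ may be any subfield of $\mathbb C$.*

*Proof.* First suppose that there is no further branching, and allow the output to be a list. Let $c(\alpha)\ge\max(w,1)$ be the number of steps made for the root $\alpha$.

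Fix a step limit $\bar c\ge w$ and run the procedure in $K[y]/(F)$. At a zero test, a gcd splits the current modulus into the factor on which the tested element vanishes and the factor on which it is invertible. Set aside a factor of smaller degree and continue with the other, reducing stored values when they are used. The run ends when the procedure terminates or reaches the limit, and it costs $\bar c\,\tilde O(\deg F)$.

The factors set aside have degree at most $(\deg F)/2$, and their product divides $F$. Reduce the $e_i$ modulo all of them simultaneously, and restart on each nonconstant one. The recursion has logarithmic depth, so its whole cost is $\bar c\,\tilde O(\deg F)$.

Start with the least power of two $\bar c\ge\max(w,1)$. Then repeatedly double $\bar c$, each time treating only the product of the unfinished factors. Every root treated with limit $\bar c$ has $c(\alpha)>\bar c/2$. Each of the $O(\log C)$ rounds therefore costs $\tilde O(C)$. This includes reducing the inputs, since $w\deg F\le C$.

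For the general case we use induction on the number of choices. Replace the part of the procedure after the choice of $\alpha$ by its simulation over $K(\alpha)$, in which the values already computed are constants. This is a procedure without branching, and its cost is nearly linear in the total cost below $\alpha$. It outputs the coefficients of triangular sets in the remaining variables and of the output polynomials. Applying the first case to it completes the proof. ∎

The second lemma combines the rational univariate representation [22] with the baby-step giant-step computation of power sums [25]. We choose the separating form so that it also orders the objective values.

**Lemma 4.2.** *Suppose that triangular sets over $K\subseteq\mathbb R$ in a bounded number $k$ of variables have $N$ zeros in total, all distinct. Let a function $y_0$ on the zeros be given by a reduced polynomial on each set. In $\tilde O(N^{(\omega+1)/2})$ operations one can compute a squarefree $P\in K[T]$ of degree $N$, and $W_0,\dots,W_k\in K[T]$ of smaller degree, with these properties.*

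*(a) The map $\theta\mapsto(W_1(\theta),\dots,W_k(\theta))$ is a bijection from the roots of $P$ to the zeros, and $y_0=W_0(\theta)$ at the image of $\theta$.*

*(b) Real roots correspond exactly to real zeros, and $W_0$ is nondecreasing on the set of real roots.*

*Proof.* If $N=0$, take $P=1$. Otherwise let $\mathcal A$ be the product of the quotient algebras. It has dimension $N$. For $\eta\in\mathcal A$, let $\operatorname{Tr}\eta$ be the sum of its values at the zeros.

We first compute $\operatorname{Tr}(\eta\xi^i)$, $0\le i\le N$, for given $\eta,\xi\in\mathcal A$. On one triangular set, the trace of $\eta$ is the coefficient of the highest basis monomial in the reduction of $\eta\prod_j\partial T_j/\partial y_j$. This follows by applying Lagrange interpolation to each variable in turn. Thus, for fixed $\eta$, the linear form $\zeta\mapsto\operatorname{Tr}(\eta\zeta)$ is evaluated by $\tilde O(N)$ linear operations. By the transposition principle [8, Chapter 13], its coefficient vector also costs $\tilde O(N)$.

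Put $B=\lceil\sqrt{N+1}\,\rceil$. For $0\le i,j<B$, compute the elements $\xi^j$ and the forms $\zeta\mapsto\operatorname{Tr}(\eta\xi^{iB}\zeta)$. One product of a $B\times N$ matrix by an $N\times B$ matrix then gives all the required traces. The cost is

$$\tilde O(BN+NB^{\omega-1})=\tilde O(N^{(\omega+1)/2}).$$

For $\eta=1$, Newton's identities, solved by a power series exponential, give the characteristic polynomial of $\xi$ in $\tilde O(N)$ more operations.

Compute in this way the characteristic polynomials of $y_0,\dots,y_k$. Let $F$ be the monic squarefree part of their product, and let $e=\deg F$. Let $M$ be one plus the sum of the absolute values of its coefficients. All values of all $y_j$ have modulus at most $M$. By the product formula for the discriminant, distinct values differ by at least

$$\sigma:=\min\{1,|\operatorname{disc}F|\}\,(2M)^{-e^2}.$$

Compute $\sigma$ by repeated squaring, and put

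$$\varepsilon=\frac{\sigma}{8M},\qquad \xi=y_0+\varepsilon y_1+\dots+\varepsilon^ky_k .$$

Take two distinct zeros, and let $j\ge0$ be the first index at which their values of $y_j$ differ. In the difference of their values of $\xi$, the $j$th term has modulus at least $\varepsilon^j\sigma$. The later terms total at most $4M\varepsilon^{j+1}=\varepsilon^j\sigma/2$. Hence $\xi$ separates the zeros, and among real zeros a smaller $y_0$ gives a smaller $\xi$.

Let $P$ be the characteristic polynomial of $\xi$. Summing over the zeros $z$, we have

$$\sum_{i\ge0}\operatorname{Tr}(y_j\xi^i)\,T^{-i-1}=\sum_z\frac{y_j(z)}{T-\xi(z)}=\frac{P_j(T)}{P(T)},$$

where the polynomial $P_j$ is determined by the first $N$ traces. Then $W_j=P_j/P'\bmod P$ satisfies $W_j(\xi(z))=y_j(z)$, which proves (a). All coefficients are real, so $z$ is real if and only if $\xi(z)$ is real. This proves (b). ∎

The number $\varepsilon$ only labels the zeros. It does not change the problem or any output value.

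## 5. Summary of the algorithm

### 5.1. Outline of the algorithm

**Algorithm 5.1.** Exact solution of 2QCQP under Assumption 2.1.

1. Reduce the problem to (2.1). If the origin is feasible, take $P=T$ and all $W_j=0$, and go to Step 6. Otherwise perform Steps 2–4 for both orders of $g_1,g_2$.
2. Compute $h,d,\bar h,\bar d$ and the pairs (2.4).
3. Omitting any pair with constant $A_k$, compute
$$R(s)=\operatorname{Res}_a(\bar h,\bar h_a)\prod_k\operatorname{Res}_a(A_k,B_k)$$
and its squarefree decomposition $R=\text{const}\cdot\prod_\nu R_\nu^{\,\nu}$.
4. For each nonconstant $R_\nu$, apply Lemma 4.1 to the following branching procedure: choose a root $s$ of $R_\nu$; choose a root $a$ of $\prod_k\gcd(A_k(\cdot,s),B_k(\cdot,s))$; run Algorithm 3.1 at $(a,s)$.
5. Pad all sequences of chosen roots with zeros to length seven. Append an eighth coordinate, $0$ or $1$, that records the order of the constraints. Apply Lemma 4.2 to all the triangular sets, with $y_0=t$.
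6. Add to $W_0$ the constant subtracted from the objective in Step 1. Return $P,W_0,\dots,W_8$.

**Theorem 5.1.** *Under Assumption 2.1, Algorithm 5.1 is deterministic, uses $\tilde O(n^{\omega+1})$ arithmetic operations and comparisons, and returns polynomials of degree $O(n^2)$ with the following properties.*

*(a) Problem (1.1)–(1.2) is feasible if and only if $P$ has a real root.*

*(b) If $\theta$ is the smallest real root of $P$, the optimal value is $W_0(\theta)$.*

*(c) Given $\theta$, a global minimizer can be computed with $O(n^3)$ real operations and by solving at most three equations of degree at most four.*

*Proof of (a)–(c).* The case of a feasible origin is immediate. Otherwise $R$ is nonzero, because it is a product of resultants of coprime pairs, and it vanishes at the second coordinate of every point of $Z$. So Step 4 visits each point of $Z$ exactly once.

By Lemma 3.2(a), every real leaf outputs the objective value of a feasible point. If the problem is feasible, an optimal multiplier exists for one of the two orders. By Theorem 2.2 and Lemma 3.2(b), some real leaf then outputs $t^*$. Lemma 4.2 now gives (a) and (b). The numbers $W_j(\theta)$ identify an optimal leaf, so (c) follows from Lemma 3.2(a). ∎

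The bounds on the degree and the cost are proved next.

### 5.2. Complexity analysis

**Steps 1–3.** Step 1 costs $O(n^3)$. We have the identity

$$d=(\gamma+1)h-\det(H+qq^\top).$$

For fixed $s$, the polynomials $h(\cdot,s)$ and $d(\cdot,s)$ are therefore obtained from the characteristic polynomials of $Q_0^{-1}(Q_1+sQ_2)$ and $Q_0^{-1}(Q_1+sQ_2+qq^\top)$. The characteristic polynomial of any $n\times n$ matrix can be computed deterministically in $\tilde O(n^\omega)$ operations [16]. Interpolating from $s=0,\dots,n+1$ gives $h$ and $d$ in $\tilde O(n^{\omega+1})$ operations. The rest of Steps 2 and 3 costs $\tilde O(n^3)$, and

$$\deg R=\sum_\nu\nu\deg R_\nu=O(n^2).$$

**Two counting bounds.** Let $\nu(s)$ be the multiplicity of $s$ as a root of $R$. At $s$, the Sylvester matrix of $\bar h$ and $\bar h_a$ has nullity $\sum_a(m(a,s)-1)$, summed over the distinct roots of $\bar h(\cdot,s)$. Its determinant vanishes at $s$ to at least that order. Hence

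$$m(a,s)\le\nu(s)+1,\qquad\sum_{p\in Z}(m(p)+1)\le2|Z|+\deg R=O(n^2). \tag{5.1}$$

Let $Z'\subseteq Z$ consist of the points that pass Step 1 of Algorithm 3.1. At such a point, the coprime polynomials $\bar h$ and $\bar h_a$ have intersection multiplicity at least $m(m-1)$. Bézout's theorem gives $\sum_{Z'}m(m-1)\le n(n-1)$, and so

$$\sum_{p\in Z'}(m(p)+1)^2=O(n^2). \tag{5.2}$$

In particular there are $N=O(n^2)$ leaves, which bounds the degrees in Theorem 5.1.

**The inputs of Step 4.** At a root of $R_\nu$, the procedure reads the coefficients, as polynomials in $a$, of $h$, of the $A_k$ and $B_k$, and of $\partial_s^j\bar h$ and $\partial_s^j\bar d$ for $j\le\min\{\nu+2,n+1\}$. By (5.1), these derivatives suffice for Algorithm 3.1. Each coefficient is a polynomial in $s$ of degree $O(n)$, and Lemma 4.1 needs its residue modulo $R_\nu$.

For $h,A_k,B_k$, all these residues cost $\tilde O(n^3)$. For each $j\le n+1$, we reduce each of the $O(n)$ coefficients of the $j$th derivatives simultaneously modulo all nonconstant $R_\nu$ with $\nu\ge j-2$. The cost is

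$$\sum_{j\le n+1}n\,\tilde O\Bigl(n+\sum_{\nu\ge j-2}\deg R_\nu\Bigr)=\tilde O\Bigl(n^3+n\sum_\nu(\nu+3)\deg R_\nu\Bigr)=\tilde O(n^3).$$

**The branching procedures of Step 4.** Their total cost has three parts.

- For each root $s$, reading the inputs and computing the gcds take $\tilde O(n(\nu(s)+1))$ steps. The sum is $\tilde O(n^3)$.
- For each $p\in Z$, Step 1 of Algorithm 3.1 needs $O(m+1)$ Taylor shifts in $a$. Together with the evaluation of $h(p)$ and $h_a(p)$, this takes $\tilde O(n(m+1))$ steps. By (5.1), the sum is $\tilde O(n^3)$.
- For each $p\in Z'$, the remaining work consists of a bounded number of operations on polynomials of degree $O(m+1)$, followed by $O(m+1)$ steps on each of $O((m+1)^2)$ branches. Since $m\le n$, (5.2) bounds the sum by $\tilde O(n^3)$.

By Lemma 4.1, Step 4 uses $\tilde O(n^3)$ operations in $K$.

**Steps 5 and 6.** By Lemma 4.2 with $N=O(n^2)$, the cost is $\tilde O(n^{\omega+1})$. This completes the proof of Theorem 5.1. ∎

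**Corollary 5.2.** *Under Assumption 2.1, $\tilde O(n^{\omega+1})$ arithmetic operations and comparisons suffice to decide whether 2QCQP is feasible and, if so, whether its optimal value is less than, equal to or greater than a given $\beta\in K$.*

*Proof.* The optimal value is the least value of $W_0$ at a real root of $P$. It therefore suffices to count the real roots at which $W_0-\beta$ is negative, zero and positive. These counts are determined by the Cauchy indices of $P'(W_0-\beta)^j/P$ for $j=0,1,2$ [4, Chapter 2]. The Cauchy index of a rational function of degree $O(N)$ costs $\tilde O(N)$ operations [18]. ∎

**Remark 5.1.** A generic problem with two active constraints has $2n(n-1)$ complex critical points [20], so our bound on $\deg P$ has the order of the generic algebraic degree. A numerical value of $\theta$ does not require an eigenvalue problem of that size. The roots of a polynomial can be approximated with a number of arithmetic operations that is nearly linear in the degree and logarithmic in the number of bits required [21].

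## 6. Examples

Both examples are in the form (2.1), with $g_0=\|x\|^2$.

### 6.1. A minimizer without Lagrange multipliers

Let $g_1=x_2-1$ and $g_2=(x_1-1)^2+(x_2-2)^2-1$. The line touches the circle at $(1,1)$, which is the only feasible point and is not a KKT point. We find

$$\bar h=a+s,\qquad\bar d=u=(4s-1)a-(s-\tfrac12)^2,\qquad v=a(a+s).$$

The point $p=(0,\frac12)$ solves $u=v=0$. There $m=0$, $\ell=0$ and $\psi=2\delta$. Step 3 of Algorithm 3.1 outputs the optimal value $2$.

### 6.2. A singular Hessian

Let $g_1=1-\|x\|^2$ and $g_2=2x_1-1$ in $\mathbb R^n$. Then

$$h=(a-1)^n,\qquad\bar h=a-1,\qquad\bar d=(1-s)(a-1)-s^2.$$

At $p=(1,0)\in Z$ we have $H(p)=O$, $m=1$, $\ell=1$ and $\psi=-1-1/\delta$. Step 5 is run with $t=1$ and finds the roots $\pm1$, with $b(1)=-3$ and $b(-1)=1$.

For $n\ge2$, the pair $(\delta_1,\delta_2)=(1,-1)$ gives a real leaf with the optimal value $1$. For $n=1$, only $\delta_1=\delta_2$ is allowed and no leaf at $p$ is real, in agreement with the infeasibility of the problem. Since $\bar h$ and $\bar d$ do not depend on $n$, the test involving $h$ in Step 5 cannot be omitted.

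## 7. Conclusion and discussion

When multipliers with a strictly convex Lagrangian are known, an exact description of the optimum of 2QCQP can be computed in $\tilde O(n^{\omega+1})$ arithmetic operations, however degenerate the data are. This applies to every generalized CDT problem, and to problems with a strictly convex objective and two arbitrary quadratic constraints.

Only two parts of the algorithm exceed $\tilde O(n^3)$: the computation of $h$ and $d$, and the power sums in Lemma 4.2. Cubic algorithms for these two tasks would make the whole method cubic up to logarithmic factors.

Our analysis is for exact arithmetic. We have not implemented the algorithm, and we make no claim about its bit complexity or floating-point stability. We also do not know whether the same operation count is possible without Assumption 2.1, when the infimum need not be attained.
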